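# Black Box Hamiltonian Learning Without Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Hamiltonian learning when the operations used to probe the system are themselves unknown. The learner requests a product state, waits, and requests single-qubit measurements. Both requests pass through unknown, well-conditioned, constant-depth circuits of errors. These errors may be coherent, dissipative, correlated and strong, and no gate is trusted. We show that every nearest-neighbor qubit Hamiltonian with uniformly invertible coupling matrices, on a hypercubic lattice of dimension $d\ge2$, can still be learned to error $\epsilon$ in every coefficient. The protocol uses $O(\epsilon^{-2}\log n\,\mathrm{polylog}(1/\epsilon))$ queries and classical time nearly linear in the number $n$ of qubits. The only remaining ambiguities, a choice of axes for each qubit and one global sign, are unavoidable. Couplings of rank two are covered when the readout errors are below a constant threshold. Some condition on the Hamiltonian is necessary: for the transverse field Ising chain and any $p$, arbitrarily weak errors of constant depth force $\Omega(\epsilon^{-p})$ queries.

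## I. Introduction

Learning the Hamiltonian of a many-body system is a basic step in building and verifying a quantum device. Gu, Cincio and Coles (2022) studied this task in a black box model. The learner prepares a product state $\rho_0$, lets it evolve without interruption, and measures every qubit in a Pauli basis. They showed that logarithmically many experiments suffice for sparsely interacting Hamiltonians. They left open the effect of state preparation and measurement (SPAM) errors.

This question involves a circularity. Preparation and measurement are carried out by pulses, and calibrating those pulses requires knowledge of the Hamiltonian. Crosstalk during a pulse can also imitate a change in the couplings. Existing many-body guarantees break the circle by trusting something, usually a noise model or a set of perfect single-qubit gates.

In this work we put the apparatus inside the black box. The measured value of a Pauli string $P$ is

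$$
f(t)=\mathrm{Tr}\big(\rho_0\,\mathcal A\,e^{t\mathcal L}\,\mathcal B(P)\big),\qquad \mathcal L=i[H,\cdot\,], \tag{1}
$$

where $\mathcal A$ and $\mathcal B$ are the unknown preparation and readout errors in the Heisenberg picture. For any invertible map $W$, Eq. (1) is unchanged by

$$
(\mathcal A,\mathcal L,\mathcal B)\mapsto(\mathcal AW^{-1},\,W\mathcal LW^{-1},\,W\mathcal B). \tag{2}
$$

It may therefore seem that only energy differences can be learned. We show that locality removes this freedom. If the errors spread over a bounded distance, and the interactions spread operators in every direction, then $W$ can only relabel the axes of individual qubits. We turn this fact into a learning protocol with the same scaling in $n$ and $\epsilon$ as that of Gu, Cincio and Coles.

## II. Preliminaries

We first specify the errors we allow and what it means to learn $H$ in their presence. Fix integers $d\ge2$ and $R\ge1$, and a number $0<\kappa\le1/2$. Unless stated otherwise, constants depend only on $d,R,\kappa$.

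The $n$ qubits lie on a $d$-dimensional torus of side at least $20R+10$, which we often lift periodically to $\mathbb Z^d$. We write $B_r(x)$ for a ball in graph distance and $\sigma_x$ for the vector of Pauli matrices at $x$. The Hamiltonian is

$$
H=\sum_x h_x\cdot\sigma_x+\sum_{\langle xy\rangle}\sigma_x\cdot J_{xy}\sigma_y,\qquad \|h_x\|,\|J_{xy}\|\le1,
$$

with $h_x\in\mathbb R^3$ and $J_{xy}=J_{yx}^T\in\mathbb R^{3\times3}$. We do not assume translation invariance.

**Definition 1 (Device).** A *gate* is an invertible linear map $\mathcal G$ on the operators of one site or two adjacent sites. It fixes the identity, preserves Hermiticity, and satisfies $\|\mathcal G\|,\|\mathcal G^{-1}\|\le1/\kappa$ in the norm induced by the Hilbert–Schmidt norm. A *circuit* consists of $R$ layers, each a tensor product of gates. A *device* is a triple $(\mathcal A,H,\mathcal B)$ in which $\mathcal A$ and $\mathcal B$ are circuits. The gates and their layout are unknown.

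A *query* specifies a state $\rho_0\in\{I/2,(I+\sigma^1)/2,(I+\sigma^2)/2,(I+\sigma^3)/2\}^{\otimes n}$, a time $t\ge0$, and one Pauli axis per qubit. It returns $n$ signs whose products have the expectations (1). We assume that the true device is physical, so the operators $\mathcal A^*(\rho_0)$ it prepares are states.

**Example 1.1.** Every invertible one- or two-qubit channel is a gate for some $\kappa$. This includes entangling unitaries, partial amplitude damping and correlated bit flips. We do not require complete positivity. Definition 1 therefore also covers errors that depend on the requested setting, since any four linearly independent qubit states are the image of the four nominal ones under an invertible linear map. The same applies to the three measurements.

**Definition 2 (Uncalibrated learning problem).** A *gauge transformation* is a family of matrices $Q_x\in\mathrm O(3)$ with a common determinant $s=\pm1$. It defines the product map $\mathcal Q$ with $I\mapsto I$ and $a\cdot\sigma_x\mapsto(Q_xa)\cdot\sigma_x$. Taking $W=\mathcal Q$ in Eq. (2) sends devices to devices, with

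$$
h_x\mapsto sQ_xh_x,\qquad J_{xy}\mapsto sQ_xJ_{xy}Q_y^T. \tag{3}
$$

The problem is to output, with probability at least $1-\delta$, coefficients that are all within $\epsilon$ of (3) for a single gauge transformation.

This ambiguity cannot be removed. The rotations only name the axes of each qubit. The choice $Q_x=-1$ reverses every $J_{xy}$, and it exchanges the two physical error channels $\sigma\mapsto\pm\sigma/3$.

**Definition 3 (Types).** A device has *type A* if the smallest singular value of every $J_{xy}$ is at least $\kappa$. It has *type B* if the second singular value of every $J_{xy}$ is at least $\kappa$ and every gate of $\mathcal B$ is within $\eta_0$ of the identity. The constant $\eta_0>0$ is fixed in Appendix D.

**Example 3.1.** Type A contains the Heisenberg, XXZ and XYZ models in arbitrary fields, and it does not require the errors to be small. For a given $n$, almost every nearest-neighbor Hamiltonian has type A for some $\kappa$. Type B contains the XY model in arbitrary fields, and it does not require the preparation errors to be small.

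## III. Prior work and our contribution

With ideal SPAM, short uninterrupted evolutions suffice to learn a local Hamiltonian from $\tilde O(\epsilon^{-2})\log n$ queries (Haah, Kothari and Tang, 2021; Stilck França et al., 2022; Gu, Cincio and Coles, 2022; Lewis, Tang and Wright, 2026). Zhou and Gong (2026) allow single-qubit depolarizing errors that have been calibrated. Gong et al. (2026) learn generic Hamiltonians from a small set of known preparations and measurements by solving local polynomial systems.

A second line of work allows unknown SPAM errors but trusts the gates applied between preparation and measurement (Yu et al., 2023; Huang et al., 2023). The closest results to ours are those of Flammia, Sinha and Tong (2026) and Xu, Liu and Chen (2026). They characterize what can be learned about Hamiltonians and Lindbladians when single-qubit gates are perfect. The latter also identify the sign ambiguity in Definition 2. These works treat more general dynamics and SPAM channels than we do. However, the trusted gates are essential to them. For instance, perfect single-qubit Clifford gates force $W$ in Eq. (2) to be diagonal in the Pauli basis.

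Gate set tomography trusts no operation, but its general form has exponential cost and leaves a similarity transformation undetermined (Nielsen et al., 2021). Hangleiter et al. (2024) treat unknown initial and final maps for noninteracting bosons. We borrow from both the step of cancelling preparation errors by dividing one data matrix by another. Cotler, Penington and Ranard (2019) gave evidence that the spectrum of a generic local Hamiltonian determines its local description. This suggests that locality should fix the gauge, but it gives neither an algorithm nor bounds uniform in $n$.

Our main result, Theorem 3, solves the uncalibrated problem for both types of device with

$$
O\big(\epsilon^{-2}\log(n/\delta)\,\mathrm{polylog}(1/\epsilon)\big) \tag{4}
$$

queries. To our knowledge, this is the first scalable guarantee of arbitrary precision for interacting Hamiltonians with correlated SPAM errors and no trusted operation.

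Two ingredients adapt known methods. Theorem 1 uses support algebras and a dimension count from the theory of quantum cellular automata (Gross et al., 2012). Lemma 3 is a quantitative, inhomogeneous version of the theorem of Shiraishi and Tasaki (2024) on the absence of local conserved quantities. Its proof follows their shifting and branching strategy, which builds on Shiraishi (2019).

## IV. Methods

### A. Outline of our approach

1. **Measure local data.** The value and first derivative of (1) determine $\mathcal M=\mathcal B^{-1}\mathcal L\mathcal B$, in which the preparation errors have cancelled.
2. **Prove exact rigidity.** Suppose that a map $W$ relating two devices moves information forward somewhere. The dynamics spreads this motion until $W$ shifts an entire cone of sites, which no circuit can do.
3. **Prove stability.** The errors themselves are poorly determined, because a circuit can approximate $W=e^{c\mathcal L}$ to high order in $c$. We show that this is the only unstable direction beyond the gauge, and it does not change $H$.
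4. **Fit locally and glue.** We fit a small model around each site and then align the axes of neighboring models.

### B. Inferring the Local Data

**Definition 4 (Local data).** Let $F_0=\mathcal A\mathcal B$ and $F_1=\mathcal A\mathcal L\mathcal B$. The *local data at $y$* are the Pauli coefficients of $F_0(P)$ and $F_1(P)$, for all Pauli strings $P$ supported in $B_{5R+2}(y)$. Two devices are *$\epsilon$-close at $y$* if these numbers differ by at most $\epsilon$.

**Lemma 1 (Estimation).** With probability at least $1-\delta$, all local data can be estimated to error $\epsilon$ using (4) nonadaptive queries of duration $O(1)$.

*Proof.* See Appendix A.

### C. Rigidity and Stability

The errors do not respect products of operators. Conjugation by them does respect products of superoperators, so we work with the latter.

**Definition 5 (Doubled lattice).** Let $\mathfrak A_x$ be the algebra of linear maps on the operators at $x$. Let $\mathfrak A=\bigotimes_x\mathfrak A_x$ be the algebra of finitely supported superoperators on $\mathbb Z^d$. The maps

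$$
\sigma^j_{x,+}(P)=\sigma_x^jP,\qquad \sigma^j_{x,-}(P)=-P\sigma_x^j
$$

form two commuting sets of Pauli matrices that generate $\mathfrak A_x$. We regard $(x,\pm)$ as qubits in two layers. Then $\mathcal L=i\mathbf H$, where $\mathbf H=\mathbf H_++\mathbf H_-$ and $\mathbf H_\pm$ has fields $h_x$ and couplings $\pm J_{xy}$ in layer $\pm$. We write $\partial=[\mathcal L,\cdot\,]$, which is a derivation of $\mathfrak A$.

For two devices, the second marked by primes, put

$$
W=\mathcal B'\mathcal B^{-1},\qquad \alpha(E)=WEW^{-1}.
$$

The automorphism $\alpha$ enlarges supports by at most distance $2R$. It preserves the condition $E(I)=0$. It also commutes with the conjugation $\bar E(P)=E(P^\dagger)^\dagger$, which exchanges the layers.

**Lemma 2 (Intertwining).** If two devices are $\epsilon$-close at $y$, then $\mathcal M'-\mathcal M=O(\epsilon)$ on operators supported in $B_{3R+1}(y)$, and $\partial'\alpha-\alpha\partial=O(\epsilon)$ on $\mathfrak A_y$.

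*Proof.* See Appendix A.

**Theorem 1 (Exact rigidity).** Two type A devices on $\mathbb Z^d$ with the same local data differ by a gauge transformation.

*Proof.* See Appendix B.

To obtain a rate we need the linearized statement. For $K\in\mathfrak A$, let $K_S$ be the part of its Pauli expansion whose support is exactly the set $S$ of doubled qubits.

**Lemma 3 (Almost conserved quantities).** Suppose every coupling has second singular value at least $\kappa$. For all $r$ and $D$ there are $r'$ and $C$ with the following property. Assume that, for every $S$ meeting $B_{r'}(y)$,

$$
\|K_S\|\le\nu\ \text{ if }\operatorname{diam}S>D,\qquad \|[\mathbf H,K]_S\|\le\nu\ \text{ if }|S|\ge3 .
$$

Then there are $\zeta_\pm\in\mathbb C$ such that $\|(K-\zeta_+\mathbf H_+-\zeta_-\mathbf H_-)_S\|\le C\nu$ for every $S$ that meets $B_r(y)$ and has $|S|\ge2$.

*Proof.* See Appendix C.

From now on, $k=2R+1$, and $\exp_k$ is the Taylor polynomial of the exponential of degree $k$.

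**Theorem 2 (Stability).** There is a constant $C$ such that the following holds for all sufficiently small $\epsilon$. Suppose two devices of the same type are $\epsilon$-close throughout $B_\ell(x)$, where $\ell=C\log\log(1/\epsilon)$. Then there are a gauge transformation $\mathcal Q$ and a real $c$ with $|c|^k\le C\epsilon$ such that:

- (a) $h'_x$ and the couplings $J'_{xy}$ at $x$ are within $C\epsilon$ of (3);
- (b) $W=\mathcal Q\exp_k(c\mathcal L)+O(\epsilon)$ on operators supported in $B_{k+1}(x)$.

For type B one can take $s=+1$.

*Proof.* See Appendix D.

### D. Recovering Hamiltonian Coefficients

By Theorem 2, any model that fits the data near $x$ has the correct coefficients at $x$, in its own axes. To align two models to accuracy $O(\epsilon)$, we must also compensate for their different values of $c$.

**Algorithm 1 (Uncalibrated Hamiltonian learning).**

1. Estimate all local data to error $\epsilon$.
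2. For each site $x$, find a device $(\mathcal A^x,H^x,\mathcal B^x)$ on $\mathbb Z^d$, of the given type, whose local data are within $\epsilon$ of the estimates throughout $B_\ell(x)$.
3. For each bond, oriented as $(x,y)$, put $p^z(a)=(\mathcal B^z)^{-1}(a\cdot\sigma_y)$ for $z\in\{x,y\}$. Find $Q_{xy}\in\mathrm O(3)$ and $|c|\le\epsilon^{1/(k+1)}$ that minimize, to within $\epsilon$,
$$
\max_{|a|=1}\big\|p^y(Q_{xy}a)-\exp_k(c\mathcal M^x)\,p^x(a)\big\| . \tag{5}
$$
4. Set $t_{x_0}=1$ at one site, and set $t_xt_y=\det Q_{xy}$ along a spanning tree.
5. Output $\hat h_x=h^x_x$ and $\hat J_{xy}=t_y\,J^x_{xy}\,Q_{xy}^T$.

**Theorem 3 (Hamiltonian learning without calibration).** For every device of type A or type B, Algorithm 1, run with a sufficiently small constant multiple of $\epsilon$, solves the uncalibrated learning problem. It uses

$$
O\big(\epsilon^{-2}\log(n/\delta)\,\mathrm{polylog}(1/\epsilon)\big)
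$$

nonadaptive queries of duration $O(1)$, and classical time

$$
O\big(n\,\epsilon^{-2}\log(n/\delta)\,\mathrm{polylog}(1/\epsilon)\big).
$$

For type B the sign is $s=+1$.

*Proof.* See Appendix E.

If interactions remain on during the pulses, the errors do not have finite depth. Their effect can still be suppressed to any order.

**Corollary 3.1.** Suppose every coupling has second singular value at least $\kappa$. Let $\mathcal A=e^{\eta\mathcal K_1}$ and $\mathcal B=e^{\eta\mathcal K_2}$, where $\mathcal K_1,\mathcal K_2$ are unknown nearest-neighbor Lindbladians with terms of norm at most one. For every $p$ there are $C_p,\eta_p>0$, independent of $n$, such that (4) queries give error $\epsilon+C_p\eta^p$ for any given $\eta\le\eta_p$.

*Proof.* See Appendix E.

## V. A Lower Bound and Discussion

Theorem 3 does not extend to all sparsely interacting Hamiltonians. It fails for the running example of Gu, Cincio and Coles, the open transverse field Ising chain

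$$
H=\sum_x b_x\sigma^1_x+\sum_xJ_x\sigma^3_x\sigma^3_{x+1}.
$$

**Theorem 4 (Ising chains).** For every $p$ there is a depth $R$ such that, for each fixed $n\ge2$, the uncalibrated problem for these chains with $\delta=1/3$ requires $\Omega(\epsilon^{-p})$ queries as $\epsilon\to0$. This holds for adaptive queries of any duration, even if every error gate is unitary and within $O(\epsilon)$ of the identity.

*Proof.* See Appendix F.

The obstruction is integrability. The chain has a locally generated flow that changes its couplings, and shallow circuits can follow this flow very closely. Lemma 3 rules out such flows in our setting.

The constants in Theorem 3 are independent of $n$ and $\epsilon$, but they grow rapidly with $R$. For type A they also rely on a compactness argument, and we have not made them explicit. Our result establishes the scaling, and we make no claim about performance at experimental shot counts.

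## VI. Conclusions

We have shown that a generic nearest-neighbor Hamiltonian in two or more dimensions can be learned through an uncalibrated apparatus. Correlated SPAM errors of bounded depth and bounded condition number create no error floor. They change the query bound of Gu, Cincio and Coles only by a constant factor.

It remains open to treat Ising couplings in two dimensions, rank-two couplings with strong readout errors, and decoherence during the evolution. It would also be useful to know whether the residual error in Corollary 3.1 can be removed.

## Appendix A: Proofs of Lemmas 1 and 2

All estimates below concern operators or superoperators supported in balls of constant radius, where all norms are equivalent. Circuits, their inverses, $\mathcal L$, $\partial$ and $\alpha$ are bounded on such a ball and enlarge it by a constant. We may therefore compose estimates a bounded number of times.

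**Proof of Lemma 1.** We use Chebyshev interpolation as in Gu, Cincio and Coles (2022). In each query, choose all preparations and axes independently and uniformly.

Fix $P$ supported in $B_{5R+2}(y)$, and let $U=B_{7R+3}(y)$. Condition on a given preparation in $U$ and on axes that agree with $P$. This event has constant probability. The observed parity then has mean $f(t)$ as in (1), with $\rho_0$ averaged outside $U$.

Both $F_0(P)$ and $F_1(P)$ are supported in $U$, and the preparations span all operators on $U$. Hence the local data are bounded linear combinations of the numbers $f(0)$ and $f'(0)$.

Each commutator with a term of $H$ adds at most one site to a support. Counting nested commutators gives $\|\mathcal L^m\mathcal B(P)\|\le C^{m+1}m!$. Since $\mathcal A^*(\rho_0)$ is a state, the same bound holds for $|f^{(m)}(t)|$.

Interpolate $f$ at $N$ Chebyshev nodes in $[0,1/(2C)]$. By Rolle's theorem, the errors in $f(0)$ and $f'(0)$ are $O(N2^{-N})$. Errors at the nodes are amplified by at most $O(N^2\log N)$, by the bound on the Lebesgue constant and Markov's polynomial inequality. Take $N=O(\log(1/\epsilon))$. Hoeffding's inequality and a union bound over $O(nN)$ means give (4). ∎

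**Proof of Lemma 2.** Since $F_1=F_0\mathcal M$,

$$
\mathcal M-\mathcal M'=F_0^{-1}\big[(F_1-F_1')-(F_0-F_0')\mathcal M'\big].
$$

If $P$ is supported in $B_{3R+1}(y)$, then $\mathcal M'(P)$ is supported in $B_{5R+2}(y)$. This proves the first claim.

For $E\in\mathfrak A_y$, put $\tilde E=\mathcal B^{-1}E\mathcal B$. Then

$$
(\partial'\alpha-\alpha\partial)(E)=\mathcal B'\,[\mathcal M'-\mathcal M,\tilde E]\,\mathcal B'^{-1}.
$$

The superoperators $\tilde E$, $[\mathcal M,\tilde E]$ and $[\mathcal M',\tilde E]$ are supported in $B_{3R+1}(y)$. They are determined by their action on operators in that ball, so the first claim gives the second. ∎

## Appendix B: Proof of Theorem 1

By Lemma 2 and the Leibniz rule, $\partial'\alpha=\alpha\partial$. Call $v(x)=x_1+\dots+x_d$ the *level* of $x$. Every bond joins consecutive levels. Define

$$
r=\max\{v(x)-v(y):\ x\in\operatorname{supp}\alpha(E),\ E\in\mathfrak A_y,\ y\in\mathbb Z^d\}\le2R .
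$$

In Steps 1–3 we assume $r\ge1$ and reach a contradiction.

**Step 1: the front propagates.** We use subscripts such as $\mathfrak A_{<m}$ to restrict the level. Let $\mathfrak C_m$ be the algebra generated by $\mathfrak A_{<m}$ and $\alpha(\mathfrak A_{\le m-r})$. It lies between $\mathfrak A_{<m}$ and $\mathfrak A_{\le m}$. Since $\mathfrak A_{<m}$ is a tensor product of full matrix algebras,

$$
\mathfrak C_m=\mathfrak A_{<m}\otimes\mathfrak S_m
$$

for a unital algebra $\mathfrak S_m$ supported on level $m$. By the definition of $r$, some $\mathfrak S_m$ contains a nonscalar element. The intertwining relation and the Leibniz rule give $\partial'\mathfrak C_m\subseteq\mathfrak C_{m+1}$.

For a doubled qubit $q$, define the vector of superoperators

$$
\Gamma_q=\sum_{i=1}^dJ'_{q,q+e_i}\,\sigma_{q+e_i},
$$

where the couplings include the sign of the layer. For $E\in\mathfrak S_m$,

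$$
\partial'E\in\mathfrak A_{\le m}+i\sum_{v(q)=m}\sum_j[\sigma_q^j,E]\otimes\Gamma_q^j .
$$

Applying any linear functional $\varphi$ to the first tensor factor gives

$$
\sum_q\xi_q\cdot\Gamma_q\in\mathfrak S_{m+1},\qquad \xi_q^j=\varphi([\sigma_q^j,E]). \tag{B1}
$$

**Step 2: the front fills a cone.** Call an element *linear* if it is a finite sum $\sum_qa_q\cdot\sigma_q$ with $a_q\in\mathbb C^3$. For nonscalar $E$, choose $\varphi$ so that some $\xi_q\ne0$. Among those $q$, take one with the largest first coordinate. The component of (B1) at $q+e_1$ is $(J'_{q,q+e_1})^T\xi_q\ne0$. So some $\mathfrak S_m$ contains a nonzero linear element.

Now apply (B1) to a linear $E$, with $\varphi$ vanishing on $\sigma_p$ for all $p\ne q$. This shows that

$$
(a_q\times z)\cdot\Gamma_q\in\mathfrak S_{m+1}\quad\text{for all }z\in\mathbb C^3. \tag{B2}
$$

Let $N_q$ be the space of $q$-components of the linear elements of $\mathfrak S_{v(q)}$. Call $q$ *good* if all three components of $\Gamma_q$ lie in $\mathfrak S_{v(q)+1}$. Since the couplings are invertible, (B2) has two consequences.

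- If $N_q\ne0$, then $\dim N_{q+e_i}\ge2$ for every $i$.
- If $\dim N_q\ge2$, then the vectors $a\times z$ with $a\in N_q$ span $\mathbb C^3$, so $q$ is good.

Thus every qubit in some cone $q_0+\mathbb N^d$, within one layer, is good.

If $p-e_1$ and $p-e_2$ are good, the supports of $\Gamma_{p-e_1}$ and $\Gamma_{p-e_2}$ meet only at $p$. Their commutators then give all three $\sigma_p^j$ in $\mathfrak S_{v(p)}$. The algebras $\mathfrak C_m$ are invariant under $E\mapsto\bar E$, so the same holds in the other layer. We conclude that there is a translate $\Lambda$ of $\mathbb N^d$ with

$$
\mathfrak A_x\subseteq\mathfrak C_{v(x)}\quad\text{for all }x\in\Lambda. \tag{B3}
$$

**Step 3: a circuit cannot shift a cone.** Suppose $B_{2R}(y)\subseteq\Lambda$ and $E\in\mathfrak A_y$ is nonscalar. Let $m$ be the lowest level in the support of $\alpha(E)$. Then $\alpha(E)$ commutes with $\mathfrak A_{<m}$. If $m-r<v(y)$, it also commutes with $\alpha(\mathfrak A_{\le m-r})$, and hence with $\mathfrak C_m$. By (B3) it would act trivially on level $m$, which is false. Therefore

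$$
\alpha(\mathfrak A_y)\text{ is supported on levels at least }v(y)+1. \tag{B4}
$$

Let $\Omega$ consist of the sites with $m-4R\le v(x)\le m$ and with $(x_2,\dots,x_d)$ in a cube of side $b$. For any $b$, we can choose $m$ and the cube so that the $2R$-neighborhood of $\Omega$ lies in $\Lambda$. Delete from $W$ every gate that touches a level above $m$, and let $\tilde\alpha$ be conjugation by the remaining circuit.

On sites of level at most $m-2R$ we have $\tilde\alpha=\alpha$, so (B4) applies. The other sites of $\Omega$ cannot reach level $m-4R$. Thus $\tilde\alpha(\mathfrak A_\Omega)$ is supported on levels $m-4R+1,\dots,m$, within a transverse cube of side $b+4R$. Since $\tilde\alpha$ is injective,

$$
(4R+1)\,b^{d-1}\le4R\,(b+4R)^{d-1}.
$$

This is false for large $b$. Hence $r\le0$.

**Step 4: identifying the gauge.** The same argument applies after reflecting any set of coordinates. So $x\in\operatorname{supp}\alpha(\mathfrak A_y)$ implies $\|x-y\|_1\le0$, and $\alpha$ preserves every $\mathfrak A_y$.

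Let $\mathfrak g_x\cong\mathfrak{sl}_2\oplus\mathfrak{sl}_2$ be the span of the six $\sigma^j_{x,\pm}$. The map $\alpha$ preserves the trace on each site. It therefore sends the two-site term $\sum_\pm\pm\sigma_{x,\pm}\cdot J_{xy}\sigma_{y,\pm}$ of $\mathbf H$ to that of $\mathbf H'$. Both are tensors of rank six in $\mathfrak g_x\otimes\mathfrak g_y$, so $\alpha(\mathfrak g_x)=\mathfrak g_x$.

It follows that $\alpha$ preserves or exchanges the two simple ideals of $\mathfrak g_x$. The alternative is the same at every site, because $\mathbf H'$ does not couple the layers.

Thus $\alpha$ sends left multiplication by an operator $P$ at $x$ to left or right multiplication by $\phi_x(P)$, where $\phi_x$ is an automorphism or an anti-automorphism. Evaluating at $I$ gives $\phi_x(P)=W(P)$, so $\phi_x$ preserves Hermiticity. Hence $\phi_x$ is given by some $Q_x\in\mathrm O(3)$, with determinant $+1$ in the first case and $-1$ in the second.

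Now $\alpha$ agrees with conjugation by $\mathcal Q$ on all left multiplications. Evaluating at $I$ gives $W=\mathcal Q$. Equality of the local data also gives $\mathcal A'\mathcal B'=\mathcal A\mathcal B$. Indeed, conjugating a single-site superoperator by either circuit gives a superoperator supported within distance $2R$, which is determined by the local data. This proves the theorem. ∎

## Appendix C: Proof of Lemma 3

We start with a fact about cross products.

**Lemma 4.** Let $V,V',V''$ be planes through the origin in $\mathbb R^3$. Let $X:V'\to\mathbb R^3$ and $Y:V\to\mathbb R^3$ be linear maps with

$$
a\times Xb=b\times Ya\qquad(a\in V,\ b\in V'). \tag{C1}
$$

(i) If $V\ne V'$, then $X=\zeta\,\mathrm{id}$ and $Y=-\zeta\,\mathrm{id}$ for some $\zeta$. If $V=V'$, then $X$ and $Y$ take values in $V$.

(ii) Suppose also that, for some $w\ge2$ and all $a\in V$, $b\in V'$, $c\in V''$,

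$$
a\times(c\times Xb)+(w-1)\,c\times(a\times Xb)+b\times(c\times Ya)=0. \tag{C2}
$$

Then $X=Y=0$.

*Proof.* (i) Taking the inner product of (C1) with $b$ shows that $Xb\times b$ is normal to $V$. If $V=V'$, this forces $Xb\in V$, and the same holds for $Y$ by symmetry. If $V\ne V'$ and $b\notin V$, then $Xb\times b$ is normal to both $V$ and $b$, so it vanishes. Hence $X$ is a scalar, and (C1) determines $Y$.

(ii) If $V\ne V'$, the Jacobi identity reduces (C2) to $w\zeta\,c\times(a\times b)=0$, so $\zeta=0$.

If $V=V'$, write both sides of (C1) as $\beta(a,b)$ times a unit normal to $V$. Choose $0\ne c\in V\cap V''$. Then (C2) becomes

$$
\beta(c,b)\,a+(w-1)\beta(a,b)\,c+\beta(a,c)\,b=0 .
$$

Setting $a=b=c$ gives $\beta(c,c)=0$. Setting only $b=c$, or only $a=c$, then gives $\beta(\cdot,c)=\beta(c,\cdot)=0$. Hence $\beta=0$, and so $X=Y=0$. ∎

The lemma extends to complex $X,Y$ by taking real and imaginary parts. We also use the following compactness principle. If a continuous family of linear systems over a compact set has kernels of constant dimension, then any vector with residual $\nu$ is within $O(\nu)$ of the kernel, uniformly over the family.

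**Conventions.** Write $\approx$ for equality up to $O(\nu)$, and call $S$ *negligible* if $K_S\approx0$. The proof has a bounded number of steps, and each uses only sets within bounded distance of the set under study. We choose $r'$ large enough to contain them all.

Let $\mathbf h_{qp}$ denote a bond term of $\mathbf H$. A set $T$ contributes to $[\mathbf H,K]_S$ only in the following ways:

- $T=S$;
- $T$ is $S$ together with one adjacent qubit;
- $T=S\setminus\{p\}$, through a bond from $T$ to $p$.

In the last case, the singular value decomposition of the coupling gives, in normalized Hilbert–Schmidt norm,

$$
\|[\mathbf h_{qp},K_T]\|\ge2\kappa\|K_T\|\qquad(q\in T,\ p\notin T). \tag{C3}
$$

Indeed, every nonidentity Pauli matrix anticommutes with at least one of any two distinct Pauli matrices.

The *width* of $S$ is the difference between its largest and smallest first coordinates. A *segment* is a set of consecutive qubits along $e_1$ in one layer. We use downward induction on the width $w\ge1$. Assume that all wider sets are negligible, which holds when $w\ge D$.

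**Step 1: only segments survive.** Let $S$ have width $w$, let $q$ be a rightmost qubit of $S$, and put $S'=S\cup\{q+e_1\}$. Consider the equation $[\mathbf H,K]_{S'}\approx0$.

Apart from $S$, at most one set of width at most $w$ contributes. Such a set exists only if $S$ has a unique leftmost qubit $p$ and $p+e_1\in S$. It is then $S_1=S'\setminus\{p\}$, which has width $w$. By (C3), either $S$ is negligible, or $S_1$ exists and $\|K_S\|=O(\|K_{S_1}\|+\nu)$.

Repeat this $w+1$ times. If the process never stops, each column of $S$ in turn consists of the single qubit $p+je_1$, so $S$ is a segment. Every other set of width $w$ is therefore negligible.

**Step 2: segments with $w\ge2$ are negligible.** Fix a qubit $o$, and label the qubits $o+je_1$ by $j$. Let $\lambda_i$, $\mu_j$ and $\gamma$ be the commutators with the bond terms on $(-i,-i+1)$, $(j-1,j)$ and $(o,o+e_2)$, respectively. Commutators with disjoint bonds commute.

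For $0\le i\le w$, let $K_i$ be the component of $K$ on $[-i,w-i]$. For $0\le i<w$, let $Z_i$ be its component on $[-i,w-1-i]\cup\{o+e_2\}$.

By Step 1, the equations on $[-i,w-i+1]$ and on $[-i,w-i]\cup\{o+e_2\}$ are

$$
\mu_{w-i+1}K_i+\lambda_iK_{i-1}\approx0\qquad(1\le i\le w), \tag{C4}
$$

$$
\gamma K_i+\lambda_iZ_{i-1}+\mu_{w-i}Z_i\approx0\qquad(0\le i\le w), \tag{C5}
$$

where the terms with $Z_{-1}$ and $Z_w$ are omitted.

Put $T_i=\lambda_w\cdots\lambda_{i+1}\,\mu_w\cdots\mu_{w-i+1}$. Applying $\lambda_w\cdots\lambda_{i+1}\mu_w\cdots\mu_{w-i+2}$ to (C4) gives $T_iK_i\approx-T_{i-1}K_{i-1}$.

Next apply $(-1)^iT_i$ to (C5) and sum over $i$. Since $w\ge2$, we have $T_i\mu_{w-i}=T_{i+1}\lambda_{i+1}$, so the $Z_i$ cancel. Also, $\gamma$ commutes with $T_i$ for $0<i<w$. With $K'=(-1)^wK_w$, we obtain

$$
T_0K_0\approx T_wK',\qquad T_0\gamma K_0+(w-1)\gamma T_0K_0+T_w\gamma K'\approx0. \tag{C6}
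$$

Let $V,V',V''$ be the planes at $o$ spanned by the two leading singular vectors of the bonds to $o-e_1$, $o+e_1$ and $o+e_2$. By (C3), the map $\lambda_w\cdots\lambda_2$ is bounded below on traceless operators at qubit $-1$. Hence, for $a\in V$, there is a functional $\varphi_a$ on the arm $[-w,-1]$, linear in $a$ and of norm $O(|a|)$, such that

$$
\varphi_a(T_0E)=[a\cdot\sigma_o,E]
$$

for every $E$ that acts trivially on this arm. Define $\psi_b$ on $[1,w]$ and $\chi_c$ on $o+e_2$ in the same way, using $T_w$ and $\gamma$.

Define $X$ and $Y$ by $\psi_b(K_0)=(Xb)\cdot\sigma_o$ and $\varphi_a(K')=(Ya)\cdot\sigma_o$. Applying the functionals to (C6) gives (C1) and (C2) up to $O(\nu)$. Lemma 4 and compactness over the three planes give $X\approx Y\approx0$.

Finally, apply only $\varphi_a$ to the first equation in (C6). This gives $[a\cdot\sigma_o,K_0]\approx0$ for all $a\in V$, and so $K_0\approx0$. Since $o$ was arbitrary, the induction continues down to width one.

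**Step 3: the remaining sets.** Apply Steps 1 and 2 in every coordinate direction. Every set with at least two qubits is now negligible, except possibly the bonds and the pairs $S=\{(x,+),(x,-)\}$. For such a pair, all other contributions to the equation on $S\cup\{(x+e_1,+)\}$ are negligible. So $S$ is negligible by (C3).

For distinct bonds $e,f$ at $o$, the equation on $e\cup f$ is

$$
[\mathbf h_e,K_f]+[\mathbf h_f,K_e]\approx0. \tag{C7}
$$

Define a plane $V_e$ and a map $X_e$ for each bond as in Step 2, with arms of length one. Then (C7) gives $a\times X_fb+b\times X_ea\approx0$ for $a\in V_e$ and $b\in V_f$.

We claim that the exact solutions are $X_e=\zeta\,\mathrm{id}$ for all $e$, with a common $\zeta$. If the planes are not all equal, this follows from Lemma 4(i). If they are all equal, the maps preserve the common plane, and the equations say that $X_f$ is the adjugate of $X_e$ whenever $e\ne f$. There are at least three bonds at $o$, so all $X_e$ are equal and equal to their own adjugate. They are therefore scalar.

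The kernel always has dimension one, so compactness gives $X_e\approx\zeta\,\mathrm{id}$. Applying only the functional for $e$ to (C7) gives $[a\cdot\sigma_o,K_f-\zeta\mathbf h_f]\approx0$ for $a\in V_e$. Hence $K_f\approx\zeta\mathbf h_f$. Adjacent qubits share a bond, so $\zeta$ is constant up to $O(\nu)$ in each layer of the ball. ∎

## Appendix D: Proof of Theorem 2

Say that two devices are *$\tau$-aligned at $y$* if $\|\alpha-1\|\le\tau$ on $\mathfrak A_y$ and their fields and couplings at $y$ differ by at most $\tau^k$. Gauge transformations do not change local data, so we may use them freely to improve alignment.

**Lemma 5 (Contraction).** Suppose every coupling has second singular value at least $\kappa$. Suppose two devices are $\epsilon$-close and $\tau$-aligned throughout a ball, where $\epsilon\le\tau^k\le1$. Put $\nu=\epsilon+\tau^{k+1}$. Then we can transform the second device by rotations so that the following holds at every $y$ beyond a constant distance from the boundary:

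- the fields and couplings at $y$ differ by $O(\nu)$;
- $\alpha=\exp_k(c_y\partial)+O(\nu)$ on superoperators in $B_{k+1}(y)$, with $c_y$ real and $|c_y|^k=O(\nu)$.

In particular, the devices are $(C\nu)^{1/k}$-aligned at these sites.

*Proof.* We work in nested balls of constant radius around $y$. By multiplicativity and the Leibniz rule, the single-site hypotheses extend to these balls. Thus

$$
\alpha-1=O(\tau),\qquad \Delta:=\partial'-\partial=O(\tau^k),\qquad [\alpha,\partial]=\Delta\alpha+O(\epsilon).
$$

*Taking a logarithm.* Define

$$
G=\sum_{j=1}^k\frac{(-1)^{j+1}}{j}(\alpha-1)^j .
$$

Expanding the commutator term by term gives

$$
[G,\partial]=\Delta+O(\nu). \tag{D1}
$$

The formal identity $\log((1+u)(1+u'))=\log(1+u)+\log(1+u')$ holds for the truncated series up to terms of degree greater than $k$. Substitute $u=(\alpha-1)\otimes1$ and $u'=1\otimes(\alpha-1)$. Since $\alpha$ is multiplicative,

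$$
G(EE')=G(E)E'+EG(E')+O(\tau^{k+1}). \tag{D2}
$$

Let $K$ be the average of $G(g)g^{-1}$ over the Pauli group of a doubled ball around $y$. For $E$ in this group, substitute $Eg$ for $g$ and use (D2). This gives $KE=G(E)+EK+O(\nu)$. Hence $G=[K,\cdot\,]+O(\nu)$ on the ball.

*Identifying the logarithm.* The map $G$ enlarges supports by at most $2Rk$. Thus $K_S=O(\nu)$ whenever $S$ meets the ball and has diameter greater than $4Rk$. By (D1), the nonscalar components of $[K,\mathcal L]$ that meet a smaller ball agree with those of $\mathcal L'-\mathcal L$ up to $O(\nu)$. The latter vanish on sets of three or more qubits.

Lemma 3 therefore applies. On a smaller ball, up to $O(\nu)$, we may replace $K$ by a map $P\mapsto AP+PB$. Each of $A$ and $B$ is a multiple of $H$ plus single-site terms, restricted to the terms that meet this ball.

Since $G$ is a real polynomial in $\alpha$, it commutes with $E\mapsto\bar E$. This gives $B=A^\dagger+O(\nu)$. It also preserves the condition $E(I)=0$. For $E=[P,\cdot\,]$ we have $[K,E](I)=-[P,A+B]$, so $B=-A+O(\nu)$. Consequently,

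$$
G=c_y\partial+N+O(\nu), \tag{D3}
$$

where $c_y$ is real and $N$ generates conjugation by single-site rotations.

The restriction of $c\partial+N$ to $\mathfrak A_z$ determines $c$ and the generator $N_z$ with bounded condition number. Indeed, its two-site part determines $c$ by (C3), and its single-site part then determines $N_z$. Hence $c_y,N=O(\tau)$, and the generators $N_z$ obtained from different nearby centers agree up to $O(\nu)$. We choose $N_z$ from the center $z$. Then (D3) holds for all $y$ with one common $N$.

*Rotating.* Equations (D1) and (D3) give $[N,\partial]=\Delta+O(\nu)=O(\tau^k)$. Therefore

$$
e^N\partial e^{-N}=\partial+[N,\partial]+O(\tau^{k+1})=\partial'+O(\nu).
$$

Transform the second device by the rotations corresponding to $e^{-N}$. Its coefficients are now within $O(\nu)$ of those of the first, and $\alpha$ is replaced by $e^{-N}\alpha$.

Formal power series give $\alpha=\exp_k(G)+O(\tau^{k+1})$. In $\exp_k(c_y\partial+N)$, move every $N$ to the left. Each exchange costs a term containing $c_y[N,\partial]=O(\tau^{k+1})$. Thus

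$$
e^{-N}\alpha=\exp_k(c_y\partial)+O(\nu). \tag{D4}
$$

*Using the finite depth.* Apply (D4) to $\sigma^1_{y,+}$, and take the component on the segment from $y$ to $y+ke_1$. The left side vanishes, since $\alpha$ has range $2R=k-1$. On the right, only $(c_y\partial)^k/k!$ reaches this far. By (C3), its component has norm at least $(2\kappa|c_y|)^k/k!$. Hence $|c_y|^k=O(\nu)$. ∎

**Initial alignment.** Let $C\ge1$ be the constant in Lemma 5, and fix $\tau_0>0$ with $2C\tau_0^{1/2}\le1$.

For type B, we have $\alpha-1=O(\eta_0)$, and Lemma 2 gives $\partial'-\partial=O(\eta_0+\epsilon)$. We fix $\eta_0$ small enough that the devices are $\tau_0$-aligned for all small $\epsilon$.

For type A, we claim that for every $\tau'>0$ there are $\ell_1$ and $\epsilon_1>0$ with the following property. If the devices are $\epsilon_1$-close throughout $B_{\ell_1}(y)$, then some gauge transformation $\mathcal Q^{(y)}$ of the second makes them $\tau'$-aligned throughout $B_1(y)$.

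Otherwise, take counterexamples centered at the origin with $\ell_1\to\infty$ and $\epsilon_1\to0$. In every finite region, the layouts form a finite set and the parameters form a compact set. A diagonal subsequence converges to two type A devices with the same local data everywhere. By Theorem 1 they differ by a gauge transformation. By continuity, its inverse aligns all sufficiently late members of the subsequence on $B_1(0)$, a contradiction.

The restriction of $\alpha$ to $\mathfrak A_z$ determines $Q^{(y)}_z$ up to $O(\tau')$, as one sees by applying it to left multiplications and evaluating at $I$. Thus $Q_z^{(y)}=Q_z^{(z)}+O(\tau')$ for adjacent $y,z$. For small $\tau'$, the matrices $Q_z^{(z)}$ therefore have a common determinant. They make the devices $\tau_0$-aligned throughout $B_{\ell-O(1)}(x)$.

**Iteration.** Apply Lemma 5 repeatedly, with

$$
\tau_{j+1}^k=C(\epsilon+\tau_j^{k+1}).
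$$

While $\tau_j^{k+1}>\epsilon$, we have $\tau_{j+1}\le\tau_j^{1+1/(2k)}$. So $\tau_j^{k+1}\le\epsilon$ after $O(\log\log(1/\epsilon))$ steps, each of which shrinks the ball by a constant. One more application has $\nu\le2\epsilon$.

Let $\mathcal Q^{-1}$ be the product of all transformations applied to the second device. The first conclusion of Lemma 5 gives (a). For (b), apply its second conclusion to left multiplication by $P$ and evaluate at $I$. For type B we used only rotations, so $s=+1$. ∎

## Appendix E: Proofs of Theorem 3 and Corollary 3.1

**Correctness.** Condition on the success of Lemma 1, and write $\approx$ for equality up to $O(\epsilon)$. The lifted true device is feasible in Step 2. Every feasible device is $2\epsilon$-close to it throughout $B_\ell(x)$. Theorem 2 supplies matrices $Q^x_z$, a sign $s^x$ and a number $c^x=O(\epsilon^{1/k})$ that relate model $x$ to the true device.

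Fix a bond $(x,y)$ and put $p(a)=\mathcal B^{-1}(a\cdot\sigma_y)$. For parameters of size $O(\epsilon^{1/(k+1)})$, the maps $\exp_k(c\mathcal L)$ obey the group law up to $O(\epsilon)$. Applying Theorem 2(b) to $\exp_k(-c^z\mathcal L)(a\cdot\sigma_y)$ gives

$$
p^z(Q^z_ya)\approx\exp_k(-c^z\mathcal M)\,p(a),\qquad z\in\{x,y\}. \tag{E1}
$$

For $j\le k$, the operator $(\mathcal M^x)^jp^x(a)$ is supported in $B_{3R+1}(y)$. By Lemma 2, we may replace $\mathcal M^x$ by $\mathcal M$ in (5) at cost $O(\epsilon)$. Equation (E1) then shows that (5) is $O(\epsilon)$ at $Q_{xy}=Q^y_y(Q^x_y)^{-1}$ and $c=c^x-c^y$.

Conversely, let $(Q_{xy},c)$ be the pair found by the algorithm. Put $\tilde Q=(Q^y_y)^{-1}Q_{xy}Q^x_y$ and $\tilde c=c-c^x+c^y$. By (E1),

$$
(\tilde Qa)\cdot\sigma_y\approx\exp_k(\tilde c\mathcal L)(a\cdot\sigma_y).
$$

The left side has no two-site component. For a unit vector $a$, the right side has one of norm at least $2\kappa|\tilde c|-O(\tilde c^2)$. Hence $\tilde c\approx0$ and $\tilde Q\approx1$, so

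$$
Q_{xy}\approx Q^y_y(Q^x_y)^{-1}.
$$

In particular, $\det Q_{xy}=s^xs^y$. Thus $t_x=s^xs$ with $s=s^{x_0}$, and the matrices $\hat Q_x=t_xQ^x_x$ all have determinant $s$. Theorem 2(a) now gives

$$
\hat h_x\approx s\hat Q_xh_x,\qquad \hat J_{xy}\approx t_ys^x\,Q^x_xJ_{xy}(Q^y_y)^T=s\hat Q_xJ_{xy}\hat Q_y^T .
$$

This is the guarantee of Definition 2, after rescaling $\epsilon$. Only exact signs are passed along the tree, so errors do not accumulate with $n$.

**Complexity.** Step 1 uses (4) queries and $O(n)$ operations per query.

Step 2 involves only the $N=O(\ell^d)$ parameters within constant distance of $B_\ell(x)$. The others may be filled in arbitrarily within the given type. There are $2^{O(N)}$ layouts. For each layout, the constraints are $O(N)$ polynomial inequalities of bounded degree, with $O(N)$ auxiliary variables for the singular value conditions.

A system of $m$ polynomial inequalities of bounded degree in $N$ real variables can be solved in time $m^{O(N)}$ times a polynomial in the input and output bit lengths (Basu, Pollack and Roy, 2006). Since $N=O((\log\log(1/\epsilon))^d)$, this takes $\epsilon^{-o(1)}$ time per site. Step 3 is a semialgebraic problem of constant size for each bond. Step 1 therefore dominates the running time. ∎

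**Proof of Corollary 3.1.** Split the bonds into at most $3d$ matchings, and approximate $\mathcal A$ and $\mathcal B$ by product formulas of order $p$ (Suzuki, 1991). The resulting circuits have depth depending only on $p$ and $d$. Their negative time steps are allowed, since gates need not be completely positive. For small $\eta$, they define a device of type B.

The counting argument of Appendix A bounds any word of length $m$ in $\mathcal L,\mathcal K_1,\mathcal K_2$, applied to a local Pauli string, by $C^{m+1}m!$. For small $\eta$, the series in $\eta$ therefore converge uniformly in $n$. The derivative bounds used in Lemma 1 still hold. Moreover, $F_0(P)$ and $F_1(P)$ differ by $O(\eta^p)$ from those of the approximating device.

The estimates are thus within $\epsilon+O(\eta^p)$ of the local data of a type B device with Hamiltonian $H$. Steps 2–5, run at this accuracy, give the claim after rescaling $\epsilon$. ∎

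## Appendix F: Proof of Theorem 4

Write $H=\sum_{j=1}^{2n-1}a_jP_j$, with $P_{2x-1}=\sigma^1_x$ and $P_{2x}=\sigma^3_x\sigma^3_{x+1}$. Two of these terms anticommute exactly when their indices are consecutive. The operator

$$
K=\sum_ja_ja_{j+1}P_jP_{j+1}
$$

is anti-Hermitian, and each of its terms is supported on one bond. In $[K,H]$, the two contributions to $P_jP_{j+1}P_{j+2}$ cancel. With $a_0=a_{2n}=0$, what remains is

$$
[K,H]=\sum_j2a_j(a_{j+1}^2-a_{j-1}^2)P_j .
$$

Let $a(u)$ solve $\dot a_j=2a_j(a_{j+1}^2-a_{j-1}^2)$ with all $a_j(0)=1/2$. This is the flow of Kac and van Moerbeke (1975). Then $H(u)=U(u)H(0)U(u)^\dagger$, where $\dot U=KU$ and $U(0)=I$.

Since $\dot a_1(0)>0$, there is $u=\Theta(\epsilon)$ with $a_1(u)-a_1(0)=3\epsilon$. The field strength $|a_1|$ is gauge invariant, so a successful learner distinguishes $H(u)$ from $H(0)$.

Split $K$ into even and odd bonds. A sum of two smooth time-dependent generators has a product formula with error $O(u^p)$ and a number of factors depending only on $p$ (Wiebe et al., 2010). This gives a unitary circuit $V$ of depth $R=R(p)$, whose gates are within $O(u)$ of the identity, with $\|V-U(u)\|=O(u^p)$. The last constant may depend on $n$.

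Compare two devices. The first has Hamiltonian $H(0)$ and no errors. The second has Hamiltonian $H(u)$, applies $V$ after preparation, and applies $V^\dagger$ before measurement. For every $t$,

$$
\big\|V^\dagger e^{-iH(u)t}V-e^{-iH(0)t}\big\|\le2\|V-U(u)\|=O(\epsilon^p).
$$

The records of $N$ adaptive queries therefore differ by $O(N\epsilon^p)$ in total variation distance. Distinguishing them with probability $2/3$ requires $N=\Omega(\epsilon^{-p})$. ∎
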